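# Static Covariances of Dynamic Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large covariance matrices often change with an index such as time. The dynamic covariance models (DCMs) of Chen and Leng (2016) describe this by a smooth path of sparse matrices whose nonzero positions may move. We ask whether the index is of any use when only the ordinary, static covariance matrix of the data is wanted. In fixed dimension it cannot improve the rate. In high dimensions we determine the minimax rate in the spectral norm both with and without the index. For twice differentiable entries and $c_0$ nonzero entries per row, the rate with the index is $c_0(\log p/n)^{2/5}$, whereas thresholding the sample covariance matrix gives only $c_0(\log p/n)^{1/3}$. Without the index, and with $p$ polynomial in $n$, there are three phases. Thresholding is optimal for $c_0$ below about $n^{1/9}$. A new rate $(c_0\log p\log n/n)^{1/4}$ holds from there to about $n^{1/5}$. Beyond that point the index can be discarded at no cost in rate. The bounds match up to constants except in boundary cases, where they differ by at most $\sqrt{\log n}$.

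Key Words: *Dynamic covariance; High dimensionality; Latent index; Minimax rate; Phase transition; Sparsity; Thresholding.*

## 1 Introduction

When variables outnumber observations, a covariance matrix can be estimated only under structural assumptions. For matrices with sparse rows, Bickel and Levina (2008) and Rothman et al. (2009) studied thresholding of the sample covariance matrix. Cai and Zhou (2012) proved that it is minimax optimal, with the same rate in the spectral norm and in the row-sum norm.

Chen and Leng (2016) let the covariance $\Sigma(u)$ of a vector $Y$ depend on an index $U$, and obtained uniform rates for a thresholded kernel estimator. Related estimators were studied by Chen et al. (2013) for locally stationary series, by Chen et al. (2019) and Yu et al. (2025) for several covariates, and by Bu et al. (2023) for spot volatility. Li (2024) gives a review. The target in this work is the path $u\mapsto\Sigma(u)$.

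In their simulations, Chen and Leng found that static thresholding estimates $\Sigma(u)$ less accurately than their method does. The static method, however, is aimed at a different matrix, $\bar\Sigma=\mathrm{Cov}(Y)=E\Sigma(U)$. Is it a good estimator of its own target? The sample covariance matrix is unbiased for $\bar\Sigma$ and root-$n$ consistent in every entry, so $U$ might seem irrelevant. But a DCM is sparse only at each separate $u$. A variable may have one partner at a time and many partners over the whole period. Averaging spreads these brief correlations into many weak ones, which are individually invisible and together have a large spectral norm.

The purpose of this paper is to determine what the index is worth for estimating $\bar\Sigma$. With the index, the average turns out to be no easier to estimate than the whole path, and static thresholding is slower by a power of $n$. Our main result is the minimax rate without the index. It reflects a constraint on how correlations can hide. To escape the sample covariance matrix they must involve many variables, but if they involve too many, each $Y_i$ reveals its own covariance matrix.

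The closest results on the average concern integrated volatility. Wang and Zou (2010) and Tao et al. (2013) impose sparsity on the integrated matrix itself. The latter paper shows that thresholding is then optimal and that constant volatility is least favorable. Zheng and Li (2011) showed that time variation distorts the limiting spectrum of the realized covariance matrix. Without its index a DCM is a Gaussian mixture, and Verzelen and Arias-Castro (2017) found a fourth-root rate for detecting sparse two-component location mixtures. That rate comes from fourth moments and has a different origin from ours. We know of no earlier minimax result for $\bar\Sigma$ under sparsity at each index value.

Section 2 introduces the model and three estimators, and Section 3 states the results. Section 4 specializes them to twice differentiable, exactly sparse paths. Section 5 discusses what remains open. The proofs are in the Appendix.

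## 2 The Model and Methodology

Let $(Y_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,U)\in R^p\times[0,1]$, with $E(Y|U)=0$ and $\mathrm{Cov}(Y|U=u)=\Sigma(u)=(\sigma_{jk}(u))$. We wish to estimate $\bar\Sigma=(\bar\sigma_{jk})=E\Sigma(U)$.

We write $\|A\|$, $\|A\|_F$ and $\|A\|_1$ for the spectral norm, the Frobenius norm and the largest absolute row sum. For symmetric $A$ we have $\|A\|\le\|A\|_1$. Vector norms are written $|x|_1,|x|_2,|x|_\infty$. The matrices $A_{T\cdot}$, $A_{TT}$ and $A_G$ keep the rows in $T$, the block $T\times T$ and the entries in $G$, respectively, and are zero elsewhere.

Fix $\beta>0$, $0\le q<1$ and $M\ge2$. Put $d=\lceil\beta\rceil-1$, and let $c_0=c_0(p)\ge2$. The class $\mathcal F$ consists of the paths of covariance matrices such that, for all $j,k,u,v$,

$$\sum_{l=1}^p|\sigma_{jl}(u)|^q\le c_0,\tag{1}$$

$$|\sigma_{jk}^{(d)}(u)-\sigma_{jk}^{(d)}(v)|\le M|u-v|^{\beta-d},\qquad \|\Sigma(u)\|\le M,\tag{2}$$

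where $0^0=0$. Condition (1) is the sparsity condition of Chen and Leng (2016), and their smoothness corresponds to $\beta=2$. They bound only the diagonal of $\Sigma(u)$. We bound its spectrum, as Cai and Zhou (2012) do through their tail assumption.

Write $L=\log p$ and $\ell=\log n$. The rates depend on the four levels

$$a_0=\Big(\frac Ln\Big)^{\frac{\beta}{2\beta+2}},\quad a_1=\Big(\frac Ln\Big)^{\frac{\beta}{2\beta+1}},\quad a_2=\Big(\frac \ell n\Big)^{\frac{\beta}{2\beta+2}},\quad a_3=\Big(\frac{L\ell}{c_0^3n}\Big)^{\frac1{4-3q}}.\tag{3}$$

We also define

$$a_*=\max\{a_1,\min(a_2,a_3)\},\qquad \psi(a)=\min(1,c_0a^{1-q}),\qquad q_*=\frac{1+\beta q}{1+\beta}.$$

**Static thresholding.** Let $s_\lambda$ be a generalized thresholding operator (Rothman et al., 2009), applied entrywise. That is, $|s_\lambda(z)|\le|z|$, $|s_\lambda(z)-z|\le\lambda$, and $s_\lambda(z)=0$ for $|z|\le\lambda$. The static estimator is $s_\lambda(S)$, where $S=n^{-1}\sum_iY_iY_i^T$.

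**The averaged DCM.** Divide $[0,1)$ into $m_1=\lceil a_1^{-1/\beta}\rceil$ equal bins. Let $W(u,v)$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $d$ on each bin. Define

$$\hat\Sigma(u)=\frac1n\sum_{i=1}^nW(u,U_i)Y_iY_i^T,\qquad \hat\Sigma_{Y,U}=\int_0^1s_\lambda(\hat\Sigma(u))\,du .$$

This averages the estimator of Chen and Leng, with a kernel that accommodates the boundary and general $\beta$.

**An estimator without the index.** We estimate the action of $\bar\Sigma$ separately on vectors whose coordinates are all small and on vectors with few nonzero coordinates. Put $r=\lceil \ell/(c_0a_*^{2-q})\rceil$ and

$$N_1(D)=\sup\{|Dy|_2:\ |y|_2\le1,\ |y|_\infty\le r^{-1/2}\},\qquad N_2(D)=\max_{|T|\le r}\|D_{TT}\|.$$

*Step 1.* Place $d+1$ equally spaced nodes in each bin. Given $\Sigma\in\mathcal F$, round each entry at each node toward zero to a multiple of $a_1$. Interpolate the rounded values on each bin by a polynomial of degree at most $d$. Let $\Sigma^\circ(u)$ be the value of this interpolant at $\lfloor m_1nu\rfloor/(m_1n)$. The set

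$$\Theta=\{(\Sigma^\circ(u_1),\dots,\Sigma^\circ(u_n)):\ \Sigma\in\mathcal F,\ u_1,\dots,u_n\in[0,1)\}$$

is finite. Put $\tau=c_0a_1^{2-q}$ and $Q_T(\theta)=n^{-1}\sum_i\|(Y_iY_i^T-\theta_i)_{T\cdot}\|_F^2$. Define

$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \max_{\theta'\in\Theta,\ T\subset\{1,\dots,p\}}\frac{Q_T(\theta)-Q_T(\theta')}{\ell+|T|\tau},\qquad \tilde\Sigma_1=\frac1n\sum_{i=1}^n\hat\theta_i .\tag{4}$$

Thus one assignment of indices must fit every set of rows well.

*Step 2.* If $a_3\le a_2$, put $\tilde\Sigma_2=S$. Otherwise define

$$N_3(D)=\max\big\{|T|^{-1/2}\|D_G\|_F:\ 1\le|T|\le r,\ G\subset T\times T,\ |G|\le\lceil|T|L/\ell\rceil\big\},$$

and let $\tilde\Sigma_2$ minimize $N_3(S-\Gamma)$ over symmetric $\Gamma$ with $\max_j\sum_k|\Gamma_{jk}|^{q_*}\le C_*c_0$. Here $C_*$ is the constant in Theorem 1.

*Step 3.* Let $\hat\Sigma_Y$ minimize $2N_1(\Gamma-\tilde\Sigma_1)+N_2(\Gamma-\tilde\Sigma_2)$ over symmetric $\Gamma$.

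Several ingredients have precedents. Latent labels are treated as parameters in graphon estimation (Gao et al., 2015). Min-max comparisons such as (4) appear in Birgé (2006) and Audibert and Catoni (2011). Bounding a spectral norm by separating large and small coordinates is in the spirit of Friedman et al. (1989).

## 3 Theory

**Regularity Conditions:**

(a) $U$ is uniform on $[0,1]$, and $Y$ given $U=u$ is $N(0,\Sigma(u))$ with $\Sigma\in\mathcal F$.

(b) For a fixed $\eta\in(0,1)$, we have $n^{1+\eta}\le p\le\exp(n^{1-\eta})$.

The constants $c$ and $C$ may change from line to line and depend only on $(\beta,q,M,\eta)$. All statements hold for $n$ larger than such a constant, uniformly in $p$ and $c_0$. "With high probability" means with probability at least $1-C/p$, uniformly over $\mathcal F$.

Let $\mathcal R_{Y,U}$ and $\mathcal R_Y$ denote the minimax risk

$$\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal F}E\min(1,\|\hat\Sigma-\bar\Sigma\|)$$

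over estimators based on $(Y_i,U_i)_{i\le n}$ and on $(Y_i)_{i\le n}$, respectively. Truncating the loss affects only constants, since an estimate with norm above $2M$ can be replaced by zero.

We first find how much sparsity survives averaging, and what static thresholding achieves.

**Theorem 1.** *[Static thresholding] Under Conditions (a) and (b), the following hold.*

*(i) There is a constant $C_*$ such that every $\Sigma\in\mathcal F$ satisfies*

$$\max_j\sum_k|\bar\sigma_{jk}|^{q_*}\le C_*c_0.\tag{5}$$

*If $\lambda=C\sqrt{L/n}$ with $C$ large enough, then $\|s_\lambda(S)-\bar\Sigma\|_1\le Cc_0a_0^{1-q}$ with high probability.*

*(ii) For some $\Sigma\in\mathcal F$, with probability at least $1/2$, we have $\|s_\lambda(S)-\bar\Sigma\|\ge c\psi(a_0)$ for all $\lambda\ge0$ simultaneously.*

*(iii) Every estimator based on $Y_1,\dots,Y_n$ satisfies $\sup_{\mathcal F}E\min(1,\|\hat\Sigma-\bar\Sigma\|_1)\ge c\psi(a_0)$.*

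In the row-sum norm, static thresholding is therefore the best one can do without the index. With the index one can do better.

**Theorem 2.** *[Minimax rate with the index] Under Conditions (a) and (b),*

$$c\,\psi(a_1)\le\mathcal R_{Y,U}\le C\,\psi(a_1).$$

*The upper bound is attained by $\hat\Sigma_{Y,U}$ with $\lambda=Ca_1$ and $C$ large enough, and it also holds in $\|\cdot\|_1$.*

The upper bound is the standard argument for estimating the whole path, with the bandwidth adjusted to $p$. The lower bound shows that integration over $u$, which restores the root-$n$ rate in fixed dimension, gains nothing here. The next theorem is our main result.

**Theorem 3.** *[Minimax rate without the index] Under Conditions (a) and (b),*

$$c\,\ell^{-1/2}\psi(a_*)\le\mathcal R_Y\le C\,\psi(a_*),\tag{6}$$

*and $\hat\Sigma_Y$ attains the upper bound. The factor $\ell^{-1/2}$ can be deleted if $a_*=a_1$, or if $\beta>1/2$ and $a_2/a_3\notin(n^{-\eta},n^{\eta})$.*

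**Remark 1.** If $\beta<1/2$, then $a_3\le(L\ell/n)^{1/4}\le a_1$, so $a_*=a_1$. Also, $\eta$ may be taken as small as we like. Hence (6) can fail to be sharp only when $\beta=1/2$ or $a_2/a_3=n^{o(1)}$.

**Remark 2.** The index does not improve the rate when $a_*=a_1$. This happens if the path is rough ($\beta<1/2$), if the dimension is very high ($L\ge \ell n^{1/(2\beta+2)}$), or if the rows are dense enough ($a_3\le a_1$). Moreover, the index is never needed for consistency. Indeed, if $a_*>a_1$, then $a_*\le a_3$, and so $(c_0a_*^{1-q})^3\le L\ell/(na_1)\to0$.

**Remark 3.** By Theorems 1 and 3, the minimax rates without the index in $\|\cdot\|$ and in $\|\cdot\|_1$ can differ by a power of $n$, unlike in the static theory. The usual bound of the spectral norm by row sums therefore cannot prove Theorem 3.

## 4 An Illustration

Take $\beta=2$, $q=0$, $p$ polynomial in $n$, and $c_0\asymp n^\alpha$. Then $q_*=1/3$. Table 1 lists the rates, each to be truncated at one.

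Table 1: Worst-case spectral norm rates for estimating $\bar\Sigma$

| Sparsity | Static thresholding | Minimax without $U$ | Minimax with $U$ |
|---|---|---|---|
| $0\le\alpha<1/9$ | $c_0(L/n)^{1/3}$ | $c_0(L/n)^{1/3}$ | $c_0(L/n)^{2/5}$ |
| $1/9<\alpha\le1/5$ | $c_0(L/n)^{1/3}$ | $(c_0L\ell/n)^{1/4}$ | $c_0(L/n)^{2/5}$ |
| $1/5<\alpha<2/5$ | $c_0(L/n)^{1/3}$ | $c_0(L/n)^{2/5}$ | $c_0(L/n)^{2/5}$ |

For $1/3\le\alpha<2/5$, static thresholding is inconsistent for every choice of threshold. Yet $\hat\Sigma_Y$, which uses the same data, is consistent at the rate available with the index.

The middle rate can be read off from the proof. On vectors with $r$ nonzero coordinates, $S$ has error $\sqrt{rL/n}$. An unknown index costs order $\log n$ in squared Frobenius error per observation, and all rows share this cost. On vectors spread over at least $r$ coordinates, it adds only $\sqrt{c_0\ell/r}$ to the error. Balancing the two terms gives $(c_0L\ell/n)^{1/4}$.

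## 5 Discussion

Sparsity at each index value makes estimation of a static covariance matrix a nonparametric problem. Dynamic modeling can then improve the rate even when the dynamics are of no interest, and even when the index was never recorded.

Three questions remain. First, $\hat\Sigma_Y$ requires exhaustive search and knowledge of the class parameters. We do not know whether a polynomial-time estimator without the index can attain its rate. Second, the exact logarithmic factor in the cases of Remark 1 is open. Third, we have assumed Gaussian data with mean zero. Without the index, an unknown varying mean would be confounded with the covariance and would need further assumptions.

## Appendix

Conditions (a) and (b) are assumed throughout. We use three standard facts. The first is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Given $U_1,\dots,U_n$, for fixed matrices $A_i$ and $x>0$, with probability at least $1-2e^{-x}$,

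$$\Big|\sum_i\langle Y_iY_i^T-\Sigma(U_i),A_i\rangle\Big|\le C\Big\{\Big(x\sum_i\|A_i\|_F^2\Big)^{1/2}+x\max_i\|A_i\|\Big\}.\tag{7}$$

Second, independent centered symmetric $p\times p$ matrices with $\|X_i\|\le M$ satisfy $P(\|\sum_iX_i\|\ge t)\le2p\exp\{-t^2/(8nM^2)\}$ (Tropp, 2012, Theorem 1.3). Hence, with high probability,

$$\Big\|\frac1n\sum_i\Sigma(U_i)-\bar\Sigma\Big\|\le C\sqrt{L/n}.\tag{8}$$

Third, $|z-\sigma|\le\lambda/2$ implies $|s_\lambda(z)-\sigma|\le3\min(|\sigma|,\lambda)$. So if $\max_{j,k}|Z_{jk}-A_{jk}|\le\lambda/2$ and $0\le q'<1$, then

$$\|s_\lambda(Z)-A\|_1\le3\lambda^{1-q'}\max_j\sum_k|A_{jk}|^{q'}.\tag{9}$$

**Lemma 4.** *Every $\Sigma\in\mathcal F$ satisfies (5).*

*Proof.* We prove an inequality of Gagliardo–Nirenberg type. Let $f=\sigma_{jk}$, and suppose that $A=\max|f|\in(0,M]$ is attained at $u_0$. Take an interval $I\subset[0,1]$ that contains $u_0$ and has length $h=\{A/(4M)\}^{1/\beta}$. The Taylor polynomial $P$ of degree $d$ at $u_0$ satisfies $|f-P|\le A/4$ on $I$, and $\max_I|P|\ge A$.

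Markov's polynomial inequality gives $|P'|\le2d^2h^{-1}\max_I|P|$ on $I$. Thus $|P|\ge A/2$, and so $|f|\ge A/4$, on an interval of length $h/(4d^2+2)$. It follows that $\int|f|^q\ge cA^{q+1/\beta}$, and

$$\int|f|\le A^{1-q}\int|f|^q\le C\Big(\int|f|^q\Big)^{1/q_*}.$$

Raise this to the power $q_*$, sum over $k$, and use (1). □

In Lemmas 5–7 we assume $c_0a_*^{1-q}\le1$. By Condition (b),

$$rL/n\le L/n+\ell(L/n)^{1/(2\beta+1)}\le1.$$

**Lemma 5.** *For $\Sigma\in\mathcal F$ and $u\in[0,1)$, each row of $\Sigma^\circ(u)-\Sigma(u)$ has absolute sum at most $Cc_0a_1^{1-q}$ and sum of squares at most $C\tau$. In particular, $\|\Sigma^\circ(u)\|\le C$. For each $T$, the number of distinct tuples $((\theta_i)_{T\cdot})_{i\le n}$ with $\theta\in\Theta$ is at most $\exp\{Cn(\ell+|T|\tau)\}$.*

*Proof.* Interpolation, rounding the values and rounding $u$ change an entry by at most $Cm_1^{-\beta}$, $Ca_1$ and $C/n$, respectively. So each entry has error at most $Ca_1$.

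By (1), a row has at most $c_0a_1^{-q}$ nonzero rounded values at each node. A row of $\Sigma^\circ(u)$ therefore has at most $(d+1)c_0a_1^{-q}$ nonzero entries. At its other entries the error is $|\sigma_{jk}(u)|\le Ca_1$, and these errors sum to at most $c_0(Ca_1)^{1-q}$. This proves the bounds on the rows.

A tuple is determined by the $n$ rounded indices and the rounded node values in the rows $T$. Each nonzero value has at most $p(2M/a_1+1)\le p^2$ choices of column and level. The logarithm of the count is thus at most

$$n\log(m_1n)+C|T|m_1c_0a_1^{-q}L.$$

Finally, $m_1\le n$ and $m_1L\le2na_1^2$. □

**Lemma 6.** *With high probability, $N_1(\tilde\Sigma_1-\bar\Sigma)\le Cc_0a_*^{1-q}$.*

*Proof.* Condition on the $U_i$ and put $\theta_i^*=\Sigma^\circ(U_i)$, so that $\theta^*\in\Theta$. For $\theta\in\Theta$ and nonempty $T$, write

$$A_i=(\theta_i-\theta_i^*)_{T\cdot},\qquad \Delta_T^2(\theta)=\frac1n\sum_i\|A_i\|_F^2,\qquad z_T=\ell+|T|\tau.$$

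Then

$$Q_T(\theta)-Q_T(\theta^*)=\Delta_T^2(\theta)-\frac2n\sum_i\langle Y_iY_i^T-\Sigma(U_i),A_i\rangle-\frac2n\sum_i\langle\Sigma(U_i)-\theta_i^*,A_i\rangle .$$

By Lemma 5, the last term is at most $C\Delta_T(\theta)\sqrt{z_T}$ in modulus, and $\|A_i\|\le C$. Apply (7) to the middle term with $x=Cnz_T$. We may take a union bound over $\theta$ by Lemma 5. We may also take one over $T$, because there are at most $p^t$ sets of size $t$ and $n\tau\ge L$. So, with high probability,

$$Q_T(\theta)-Q_T(\theta^*)\ge\tfrac12\Delta_T^2(\theta)-C_1z_T\quad\text{for all }\theta,T.$$

On this event the criterion in (4) is at most $C_1$ at $\theta^*$, and hence also at $\hat\theta$. Taking $\theta'=\theta^*$ gives $\Delta_T^2(\hat\theta)\le4C_1z_T$ for every $T$. Put $e_j=\Delta_{\{j\}}(\hat\theta)$ and choose $T=\{j:e_j^2>4C_1\tau\}$. We obtain

$$\sum_j(e_j^2-4C_1\tau)_+\le4C_1\ell.\tag{10}$$

Let $D_i=\hat\theta_i-\theta_i^*$, which is symmetric. By (1), Lemma 5 and $a_*\ge a_1$, every row satisfies

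$$\sum_k\min(|D_{i,jk}|,a_*)\le Cc_0a_*^{1-q}.$$

Write $D_i=D_i'+D_i''$, where $D_i''$ keeps the entries of modulus above $a_*$. Then $\|D_i'\|\le Cc_0a_*^{1-q}$, and each row of $D_i''$ has at most $Cc_0a_*^{-q}$ nonzero entries. For $|y|_2\le1$ and $|y|_\infty\le r^{-1/2}$, the Cauchy–Schwarz inequality, symmetry and (10) give

$$\frac1n\sum_i|D_i''y|_2^2\le Cc_0a_*^{-q}\sum_ke_k^2y_k^2\le Cc_0a_*^{-q}\Big(\tau+\frac\ell r\Big)\le Cc_0^2a_*^{2-2q}.$$

Thus $N_1(n^{-1}\sum_iD_i)\le Cc_0a_*^{1-q}$. Lemma 5 and (8) give the same bound for $\|n^{-1}\sum_i\theta_i^*-\bar\Sigma\|$. □

**Lemma 7.** *With high probability, $N_2(\tilde\Sigma_2-\bar\Sigma)\le Cc_0a_*^{1-q}$.*

*Proof.* Suppose first that $a_3\le a_2$, so that $a_*\ge a_3$. For each set of $r$ coordinates, take a $1/4$-net of its unit sphere with at most $9^r$ points. Apply (7) with $A_i=yy^T$ for every net point $y$ and with $x=CrL$. Together with (8), this gives

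$$N_2(S-\bar\Sigma)^2\le \frac{CrL}n\le\frac{CL}n+\frac{Cc_0^3a_3^{4-3q}}{c_0a_*^{2-q}}\le Cc_0^2a_*^{2-2q}.$$

Now suppose that $a_3>a_2$, so that $a_*\ge a_2$. For each pair $(T,G)$ in the definition of $N_3$, take a $1/2$-net of the unit sphere of $R^G$ with at most $5^{|G|}$ points. For $|T|=t$, the total number of points is at most

$$p^t\{5(t^2+1)\}^{2tL/\ell}\le e^{CtL}.$$

Use (7) with $x=CtL$, then (8) and the bound $\|A_G\|_F\le\sqrt t\|A\|$. This gives $N_3(S-\bar\Sigma)\le C\sqrt{L/n}$ with high probability. By Lemma 4, $\bar\Sigma$ is feasible in Step 2. Hence $D=\tilde\Sigma_2-\bar\Sigma$ satisfies

$$N_3(D)\le v:=C\sqrt{L/n},\qquad \max_j\sum_k|D_{jk}|^{q_*}\le c_1:=2C_*c_0 .$$

Put $\lambda=v\sqrt{\ell/L}$. Write $D=D'+D''$, where $D''$ keeps the entries of modulus above $\lambda$. Then

$$\|D'\|\le c_1\lambda^{1-q_*}\le Cc_0a_2^{1-q}.$$

For $1\le|T|\le r$, the block $D''_{TT}$ has fewer than $\lceil|T|L/\ell\rceil$ nonzero entries, since that many would violate $N_3(D)\le v$. Consequently,

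$$\|D''_{TT}\|_F^2\le|T|v^2\quad\text{whenever }|T|\le r.\tag{11}$$

Fix such a $T$. By (11), some row of $D''_{TT}$ has sum of squares at most $v^2$. Remove its index and repeat. This orders $T$ so that the upper triangular part $B$ of $(|D''_{jk}|)_{j,k\in T}$, including the diagonal, satisfies $\sum_kB_{jk}^2\le v^2$ for every $j$.

Let $\zeta=(2-2q_*)/(2-q_*)$. Hölder's inequality gives $\sum_kB_{jk}^{2-q_*}\le v^{2\zeta}c_1^{1-\zeta}$. For a unit vector $y$ supported on $T$,

$$|y^TD''y|\le2\Big(\sum_{j,k}B_{jk}^{2-q_*}y_j^2\Big)^{1/2}\Big(\sum_{j,k}B_{jk}^{q_*}y_k^2\Big)^{1/2}\le2v^\zeta c_1^{1-\zeta/2}.$$

Since $\zeta/2=\beta(1-q)/(2\beta+1-\beta q)\ge\beta(1-q)/(2\beta+1)$, this is at most $Cc_0a_1^{1-q}$. □

We now construct the paths used in the lower bounds. As in Cai and Zhou (2012), we perturb an off-diagonal block and examine one row at a time. The additional difficulty is that the other rows carry information about an unobserved $U$.

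Fix a smooth function $\phi:R\to[0,1]$ supported in $(0,1/2)$, with $\bar\phi=\int\phi>0$. Let $\kappa>0$ be so small that $\kappa\phi$ satisfies the Hölder condition in (2) on $R$. For $0<a\le\min(\kappa,1/4)$, put

$$m=\lfloor(\kappa/a)^{1/\beta}\rfloor,\qquad K=\lfloor\min\{(c_0-1)a^{-q},1/(4a)\}\rfloor,\qquad\epsilon=Ka .$$

Then $\psi(a)/8\le\epsilon\le1/4$.

In this construction, $r$ and $g$ are any positive integers with $Km\le r$ and $r(g+3)\le p$. Among the first $p-3r$ coordinates, fix $r$ disjoint groups of size $g$, and label their members $(b,j)$ with $b\le r$ and $j\le g$. Let $\gamma\in\{1,\dots,g\}^r$. Let $\pi$ be an array with rows $b\le r$, columns $(t,l)$ with $t\le m$ and $l\le K$, and symbols in $\{1,\dots,3r\}$. We require that no symbol repeat within a row or a column. A cyclic array shows that this is possible.

Let $A_t$ be the $(p-3r)\times3r$ matrix with ones at the positions $((b,\gamma_b),\pi(b,t,l))$, for $b\le r$ and $l\le K$, and zeros elsewhere. On the window $(t-1)/m\le u\le t/m$, define

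$$B(u)=a\,\phi(mu-t+1)A_t,\qquad \Sigma(u)=\begin{pmatrix}I&B(u)\\B(u)^T&I\end{pmatrix}.$$

The row and column sums of $A_t$ are at most $K$, so $\|B(u)\|\le\epsilon$. Each entry of $B$ is nonzero in at most one window. It follows that $\Sigma\in\mathcal F$.

**Lemma 8.** *Let $g\ge16$, and suppose that*

$$32\,n\epsilon^2r^{-1}e^{\omega}\le\tfrac14\log g.\tag{12}$$

*(i) If $\omega=4na^2/m$, then $\mathcal R_{Y,U}\ge c\psi(a)$.*

*(ii) If $\omega=36e^{2F}na^2/m^2$, where $F\ge rKa^2$, $e^{2F}\le m$ and $m\epsilon^2\le1$, then $\mathcal R_Y\ge c\psi(a)$.*

*Proof.* *Reduction to one row.* Draw $\gamma$ and $\pi$ independently and uniformly. Let $\mathbf 1$ be the indicator of the last $3r$ coordinates. Then $(\bar\Sigma\mathbf 1)_{(b,j)}=\bar\phi\epsilon I(j=\gamma_b)$. Given an estimator, let $\hat\gamma_b$ maximize $(\hat\Sigma\mathbf 1)_{(b,j)}$ over $j$. Each error contributes at least $(\bar\phi\epsilon)^2/2$ to $|(\hat\Sigma-\bar\Sigma)\mathbf 1|_2^2$. Since $\sqrt x\ge x$ on $[0,1]$,

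$$\min(1,\|\hat\Sigma-\bar\Sigma\|)\ge\frac{\bar\phi\epsilon}{\sqrt6}\cdot\frac1r\sum_bI(\hat\gamma_b\ne\gamma_b).$$

Fix $b$, and condition on the other coordinates of $\gamma$ and the other rows of $\pi$. Let $\bar P$ be the density of the sample given $\gamma_b=j$. Let $P_0$ be its density when the rows of $B$ in group $b$ are set to zero. We show that $\log\int\bar P^2/P_0$ is at most the left side of (12), for every $j$. This bounds the Kullback–Leibler divergence of $\bar P$ from $P_0$, and hence the mutual information between $\gamma_b$ and the sample. Fano's inequality then gives $P(\hat\gamma_b\ne\gamma_b)\ge1/2$, which proves the lemma.

*Notation.* Put $J_t=\{\pi(b,t,l):l\le K\}$. These sets are disjoint. Primes will denote a conditionally independent copy of row $b$. Write $B(u)=B_0(u)+\mathbf e\,v(u)^T$, where $\mathbf e$ is the unit vector of $(b,j)$, $\mathbf e^TB_0=0$, and $v(u)=a\phi(mu-t+1)1_{J_t}$ on window $t$.

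Let $A_t^0$ be $A_t$ with the rows of group $b$ set to zero, and put $H_{tt'}=a^2(A_t^0)^TA_{t'}^0$. This matrix is nonnegative, with row and column sums at most $\epsilon^2$. Therefore $h_{tt'}=(I-H_{tt'})^{-1}1_{J_t}$ satisfies

$$|h_{tt'}|_1\le2K,\qquad 0\le h_{tt'}\le1_{J_t}+2\epsilon^2\ \text{ coordinatewise}.\tag{13}$$

Let $f_B$ be the centered Gaussian density with identity diagonal blocks and off-diagonal block $B$. Direct integration gives

$$\int f_Bf_{B'}/f_0=\det(I-B^TB')^{-1}\qquad(\|B\|,\|B'\|<1).\tag{14}$$

In both cases we shall find nonnegative vectors $w_t$, depending on $J$ but not on $J'$, such that

$$\int\frac{\bar P^2}{P_0}\le E\exp\Big\{\sum_t\sum_{x\in J_t'}w_t(x)\Big\},\qquad|w_t|_1\le\frac{32Kna^2}m,\qquad|w_t|_\infty\le\omega.\tag{15}$$

*Why (15) suffices.* Given all other cells of $\pi$, a cell is uniform on at least $3r-r-Km\ge r$ symbols. So given any subset of the other cells, each symbol has probability at most $1/r$. Revealing the $Km$ cells of $J'$ one at a time yields

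$$\log\int\frac{\bar P^2}{P_0}\le\sup_J\frac Kr\sum_t\sum_x(e^{w_t(x)}-1)\le\frac{32n\epsilon^2}re^\omega.\tag{16}$$

*Case (i).* For fixed $u$, whiten by the covariance matrix of $f_{B_0}$ and apply (14) to the remaining single row. This gives

$$\int f_Bf_{B'}/f_{B_0}=(1-z)^{-1},\qquad z=v'^T(I-B_0^TB_0)^{-1}v\in[0,1/2].$$

On window $t$ we have $z\le a^21_{J_t'}^Th_{tt}$. Integrate over $u$, take the $n$th power, and use $(1-z)^{-1}\le1+2z$. By (13), this proves (15) with $w_t=2na^2h_{tt}/m$.

*Case (ii).* One observation now has density $p_J=\int f_{B(u)}du$, or $p_0=\int f_{B_0(u)}du$ under $P_0$. Put

$$\xi_J=p_J-p_0,\qquad\Lambda=\int\xi_J\xi_{J'}/p_0,\qquad\Lambda_0=\int\xi_J\xi_{J'}/f_0 .$$

Since $B_0$ vanishes on half of each window, $p_0\ge f_0/2$. For every integer $i\ge1$,

$$E\Lambda^i=\int\frac{(E\xi_J^{\otimes i})^2}{p_0^{\otimes i}}\le2^i\int\frac{(E\xi_J^{\otimes i})^2}{f_0^{\otimes i}}=2^iE\Lambda_0^i .$$

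The binomial formula then gives $\int\bar P^2/P_0=E(1+\Lambda)^n\le E(1+2\Lambda_0)^n$.

Let $H=B_0(u)^TB_0(u')$ and $z=v'(u')^T(I-H)^{-1}v(u)\in[0,1/2]$. We have $B(u)^TB'(u')=H+v(u)v'(u')^T$, while replacing either factor by $B_0$ gives $H$. By (14) and the rank-one determinant formula,

$$0\le\Lambda_0=\iint\det(I-H)^{-1}\frac z{1-z}\,du\,du'\le\frac{2a^2}{m^2}\sum_{t,t'}G_{tt'}\,1_{J'_{t'}}^Th_{tt'},$$

where $G_{tt'}=\det(I-H_{tt'})^{-1}=\exp\{\sum_{i\ge1}\mathrm{tr}(H_{tt'}^i)/i\}$. The last inequality holds because $0\le H\le H_{tt'}$ entrywise on the windows $t,t'$. So the first part of (15) holds with

$$w_{t'}=\frac{4na^2}{m^2}\sum_tG_{tt'}h_{tt'}.\tag{17}$$

Since $\|aA_t^0\|_F^2\le F$, we have $\mathrm{tr}(H_{tt'}^i)\le F\epsilon^{2(i-1)}$, and thus $G_{tt}\le e^{2F}\le m$. For $t\ne t'$, the matrices $A_t^0$ and $A_{t'}^0$ have disjoint supports. Hence $\mathrm{tr}\,H_{tt'}=0$ and $G_{tt'}\le e^{F\epsilon^2}\le\min(3,e^{2F})$. It follows that $\sum_tG_{tt'}\le4m$. By (13) and the disjointness of the $J_t$,

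$$|w_{t'}|_1\le\frac{32Kna^2}m,\qquad|w_{t'}|_\infty\le\frac{4na^2}{m^2}(e^{2F}+8m\epsilon^2)\le\omega .$$

This proves (15). □

Below, $\rho\in(0,1)$ is a sufficiently small constant, and the constants in exponents do not depend on it. We use $n/p\le p^{-\eta/(1+\eta)}$ repeatedly.

**Proof of Theorem 1.** (i) By (7) and (8), $\max_{j,k}|S_{jk}-\bar\sigma_{jk}|\le C\sqrt{L/n}$ with high probability. Apply Lemma 4, and then (9) with $q'=q_*$.

(ii) Use the construction with $a=\rho a_0$, $g=1$ and $r=Km=O(\sqrt n)$. Take for $\pi$ a Latin square on $r$ symbols. Then $\bar\Sigma$ has an $r\times r$ block with all entries equal to $\mu=\bar\phi a/m$, and $n\mu^2\asymp\rho^{2+2/\beta}L$.

For all $\lambda\ge2\mu$, the entries of this block satisfy $|s_\lambda(S_{jk})|\le2(S_{jk}-\mu)^2/\mu$. The right side has mean at most $C/(n\mu)=o(\mu)$. With probability tending to one, its average over the block is at most $\mu/2$. The spectral error is then at least $r\mu/2=\bar\phi\epsilon/2$.

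For $\lambda<2\mu$, use the coordinates outside the construction. They are independent standard normal variables, and there are at least $p/2$ of them. Fix one, say $j$. Given $(Y_{ij})_{i\le n}$, the $S_{jk}$ for the other such $k$ are independent $N(0,S_{jj}/n)$. On the event $S_{jj}\ge1/2$, each exceeds $4\mu$ with probability at least $cp^{-C\rho^2}\ge8n/p$. With probability tending to one, at least $n$ of them do so. Row $j$ of the error then has Euclidean norm at least $2\mu\sqrt n\ge1$, for all $\lambda<2\mu$.

(iii) Again take $a=\rho a_0$. Let $B(u)=v(u)^T$ be a single row with $p-1$ columns, and draw the $Km$ elements of $J_1,\dots,J_m$ uniformly without replacement. Each draw takes any given value with conditional probability at most $2/p$.

The calculation leading to (17) applies with $B_0=0$, and gives $w_{t'}=4na^2m^{-2}\sum_t1_{J_t}$. Arguing as in (16),

$$\log\int\bar P^2/P_0\le\frac{8n\epsilon^2}p\exp(4na^2/m^2)\le\frac np\,p^{C\rho^2}\to0 .$$

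So the total variation distance between $\bar P$ and $P_0$ tends to zero. Under $P_0$ we have $\bar\Sigma=I$, while every draw has $\|\bar\Sigma-I\|_1\ge\bar\phi\epsilon$. Le Cam's testing argument gives the result. □

**Proof of Theorem 2.** We have $|W(u,v)|\le Cm_1$, and $W(u,v)=0$ unless $u$ and $v$ lie in the same bin. Since $W$ reproduces polynomials of degree $d$, each entry of $\hat\Sigma(u)$ has bias at most $Cm_1^{-\beta}\le Ca_1$. For integers $i\ge2$,

$$E|W(u,U_1)Y_{1j}Y_{1k}|^i\le i!\,C^im_1^{i-1}.$$

Bernstein's inequality and a union bound show that, with high probability, all entries at all nodes deviate from their means by at most $C\sqrt{m_1L/n}\le Ca_1$. The deviations are polynomials of degree at most $d$ on each bin, so the bound extends to every $u$. By (9), $\|s_\lambda(\hat\Sigma(u))-\Sigma(u)\|_1\le Cc_0a_1^{1-q}$ for all $u$. Integration gives the upper bound, since the exceptional event contributes at most $C/p\le C\psi(a_1)$.

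For the lower bound, apply Lemma 8(i) with $a=\rho a_1$, $g=16$ and $r=\lfloor p/19\rfloor$. Here $Km=O(a_1^{-1-1/\beta})=o(n)$ and $\omega\le C\rho^2L$. The left side of (12) is at most $C(n/p)p^{C\rho^2}$, which tends to zero. □

**Proof of Theorem 3.** *Upper bound.* We may assume $c_0a_*^{1-q}\le1$. Let $r$ be as in Section 2. Write a unit vector as $x=x_1+y$, where $x_1$ keeps the $r$ coordinates of largest modulus. Then $|y|_\infty\le r^{-1/2}$. For symmetric $D$,

$$x^TDx=x_1^TDx_1+(x+x_1)^TDy,$$

and so $\|D\|\le2N_1(D)+N_2(D)$. By the triangle inequality and the definition of $\hat\Sigma_Y$,

$$\|\hat\Sigma_Y-\bar\Sigma\|\le4N_1(\tilde\Sigma_1-\bar\Sigma)+2N_2(\tilde\Sigma_2-\bar\Sigma).$$

Lemmas 6 and 7 complete the upper bound.

*Lower bound.* Theorem 2 gives $\mathcal R_Y\ge\mathcal R_{Y,U}\ge c\psi(a_1)$, which settles the case $a_*=a_1$. Put $\nu=\eta/(8\beta+8)$. It remains to prove $\mathcal R_Y\ge c\psi(a)$ for the following choices of $(a,F)$.

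1. In all cases, $a=\rho\min\{a_2\ell^{-\beta/(2\beta+2)},\,a_3\ell^{-1/(4-3q)}\}$ and $F=1$.
2. If $\beta>1/2$ and $a_2\le n^{-\eta}a_3$, then $a=\rho a_2$ and $F=1$.
3. If $\beta>1/2$ and $a_3\le n^{-\eta}a_2$, then $a=\rho a_3$ and $F=\nu\ell$.

The first choice gives (6), because both exponents of $\ell$ are at most $1/2$ in modulus after multiplication by $1-q$. The other two give the sharp bound.

If $a\le a_1$, there is nothing more to prove. This covers the first choice when $\beta\le1/2$, since then $a\le(L/n)^{1/4}\le a_1$. So assume $\beta>1/2$ and $a_1\le a\le\min(a_2,a_3)$. We check the conditions of Lemma 8(ii) with

$$r=\lfloor F/(Ka^2)\rfloor,\qquad g=\lfloor p/r\rfloor-3.$$

Since $a\le a_3$, we have $\epsilon^3\le c_0^3a^{3-3q}\le L\ell/(na)$. Since $a\ge a_1$, Condition (b) gives

$$m\epsilon^2\le C(L\ell/n)^{2/3}a_1^{-2/3-1/\beta}=C\ell^{2/3}(L/n)^{\frac{2\beta-1}{3(2\beta+1)}}\to0 .$$

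Thus $m\epsilon^2\le1$. This also gives $Km\le1/(Ka^2)$, and so $Km\le r$. Since $a\le a_2$, we have $m\ge c(n/\ell)^{1/(2\beta+2)}\ge e^{2F}$. Finally, $r\le\ell/a_1^2\le n$, so $g\ge16$ and $\log g\ge cL$.

We have $n\epsilon^2/r\le2nc_0^3a^{4-3q}/F$ and $na^2/m^2\le Cna^{2+2/\beta}$. By (3), the left side of (12) is therefore at most

$$CL\,\frac\ell F\Big(\frac a{a_3}\Big)^{4-3q}\exp\Big\{Ce^{2F}\ell\Big(\frac a{a_2}\Big)^{2+2/\beta}\Big\},$$

with $C$ independent of $\rho$. For the three choices, this is at most

$$C\rho L,\qquad CL\ell\, n^{-\eta+C\rho^2},\qquad C\rho\nu^{-1}L\exp(C\ell n^{2\nu-2\eta}),$$

respectively. Each is below $\frac14\log g$ when $\rho$ is small and $n$ is large. Lemma 8(ii) now gives $\mathcal R_Y\ge c\psi(a)$. □

## References

Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. The Annals of Statistics, 39, 2766–2794.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. The Annals of Statistics, 36, 2577–2604.

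Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 42, 273–325.

Bu, R., Li, D., Linton, O., and Wang, H. (2023). Nonparametric estimation of large spot volatility matrices for high-frequency financial data. Preprint.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. The Annals of Statistics, 40, 2389–2420.

Chen, J., Li, D., and Linton, O. (2019). A new semiparametric estimation approach for large dynamic covariance matrices with multiple conditioning variables. Journal of Econometrics, 212, 155–176.

Chen, X., Xu, M., and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. The Annals of Statistics, 41, 2994–3021.

Chen, Z. and Leng, C. (2016). Dynamic covariance models. Journal of the American Statistical Association, 111, 1196–1208.

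Friedman, J., Kahn, J., and Szemerédi, E. (1989). On the second eigenvalue of random regular graphs. Proceedings of the 21st ACM Symposium on Theory of Computing, 587–598.

Gao, C., Lu, Y., and Zhou, H. H. (2015). Rate-optimal graphon estimation. The Annals of Statistics, 43, 2624–2652.

Li, D. (2024). Estimation of large dynamic covariance matrices: a selective review. Econometrics and Statistics, 29, 16–30.

Rothman, A. J., Levina, E., and Zhu, J. (2009). Generalized thresholding of large covariance matrices. Journal of the American Statistical Association, 104, 177–186.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability, 18, no. 82.

Tao, M., Wang, Y., and Zhou, H. H. (2013). Optimal sparse volatility matrix estimation for high-dimensional Itô processes with measurement errors. The Annals of Statistics, 41, 1816–1864.

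Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 12, 389–434.

Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. The Annals of Statistics, 45, 1920–1950.

Wang, Y. and Zou, J. (2010). Vast volatility matrix estimation for high-frequency financial data. The Annals of Statistics, 38, 943–978.

Yu, S., Zhou, F., Zhang, Y., Chen, Z., and Zhu, H. (2025). High-dimensional dynamic covariance models with random forests. arXiv:2505.12444.

Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. The Annals of Statistics, 39, 3121–3151.
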